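# Sparse Factor Graphs Do Not Make Bayesian Optimization Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor graphs were brought into *Bayesian optimization* (BO) to obtain no-regret performance at a cost that is exponential only in the size of the largest factor. This paper shows that, under the Strongish Planted Clique Hypothesis, no algorithm can provide both. This holds even when the graph is known, all factors are pairwise, and the objective is drawn from the *Gaussian process* (GP) prior given to the algorithm. For discrete inputs, every constructible family of bounded-degree graphs of nearly linear treewidth carries a prior on which all polynomial-time algorithms incur linear regret. Expanders of degree three are included. For continuous inputs with identical squared exponential kernels of lengthscale $\ell$, there are $d$-dimensional pairwise models on which coming within a fixed fraction of the optimum takes time $\ell^{-\Omega(d)}$. The proofs turn an optimizer for a purely random objective into an algorithm that recovers a planted clique.

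## 1 Introduction

BO maximizes an expensive unknown function $f$ by placing a GP prior on it and choosing each query to maximize an acquisition function. For a general kernel, both the number of queries and the cost of choosing them grow exponentially with the input dimension $d$. Kandasamy, Schneider, and Póczos (2015) addressed this by writing $f$ as a sum of functions of disjoint groups of inputs.

Hoang et al. (2018) allowed the groups to overlap along a sparse factor graph. Their DEC-HBO algorithm maximizes an additive acquisition function by max-sum message passing, at a cost governed by the largest factor. Its regret analysis needs the exact maximizer, and they note that max-sum is guaranteed to converge only on trees. Other methods pay exponentially in the treewidth (Rolland et al. 2018), restrict the model to trees (Ziomek and Bou-Ammar 2023), or use a different decentralized solver (Bardou, Thiran, and Begin 2024). Can *any* algorithm combine small regret with a cost governed by the factor size?

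The worst-case hardness of inference on graphs of large treewidth (Chandrasekaran, Srebro, and Harsha 2008; Marx 2010) does not settle this. In BO the factors are independent random functions, and an algorithm needs to succeed only on typical draws. Randomness is known to make some loopy networks easy (Gamarnik, Goldberg, and Weber 2014). A hardness proof must therefore work with objectives that have no designed structure.

Our starting observation is that, for suitable priors, the maximum of $f$ nearly attains the union bound. A peak planted at that height competes on almost equal terms with the natural peaks. Any optimizer that works for the prior must then sometimes return the planted peak, and the location of that peak can encode a hidden clique (Section 3).

From this we obtain a negative answer (Section 4). On discrete domains it holds for arbitrary bounded-degree graphs of treewidth at least $d^{0.99}$. The main difficulty is that independent Gaussian factors cannot express the equality constraints normally used to reduce degrees. We replace these constraints by trees of random factors whose variances and domain sizes are tuned so that each tree acts as one variable. On continuous domains with identical kernels, we show that efficient algorithms lose a constant fraction of the optimum per query on average. To our knowledge, these are the first lower bounds on regret under a correctly specified GP prior that separate efficient algorithms from inefficient ones.

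## 2 Background and Notations

This section fixes the performance criterion, states the hardness assumption, and reviews related lower bounds.

### 2.1 Regret and Running Time

In iteration $t=1,\dots,n$, an algorithm selects $\mathbf x_t\in\mathcal D$ and observes $f(\mathbf x_t)$ plus independent standard normal noise. Its instantaneous and cumulative regrets are
$$r_t\triangleq\max f-f(\mathbf x_t),\qquad R_n\triangleq\sum_{t=1}^n r_t .$$
Algorithms may be randomized and centralized. They receive a description of the prior, from which they choose $n$. Running time is the total over all iterations.

As usual for reductions to Gaussian problems (Ma and Wu 2015), we describe the reductions in real arithmetic. Keeping polynomially many digits changes their output laws by an exponentially small amount. Logarithms are natural unless marked otherwise.

### 2.2 Planted Cliques and Random Optimization

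**Assumption 1.** *There are constants $\delta\in(0,1/2)$ and $c_0>0$ such that no randomized algorithm running in time $\exp(c_0\log^2N)$ does both of the following for all large $N$: accept $G(N,1/2)$ with probability at most $1/3$, and accept $G(N,1/2)$ with a planted clique of size $\lceil N^\delta\rceil$ with probability at least $2/3$.*

This is the Strongish Planted Clique Hypothesis of Manurangsi, Rubinstein, and Schramm (2021), written with a fixed constant. Their formal statement excludes time $N^{o(\log N)}$, which is all that Theorem 1 needs.

For random optimization problems with no planted signal, most known lower bounds concern restricted classes of algorithms (Gamarnik 2021). The problem closest to ours is to find a submatrix of large average in a Gaussian matrix. There, Gamarnik and Li (2018) prove an overlap gap property, and Bhamidi, Gamarnik, and Gong (2025) find the exact threshold for online algorithms. Li, Razborov, and Rossman (2017) prove constant-depth circuit lower bounds for subgraph isomorphism in random graphs, and our balancing of domain sizes against variances resembles their threshold weightings. Vafa and Vaikuntanathan (2025) obtain hardness against all efficient algorithms for symmetric perceptrons and number partitioning. Their reductions start from lattice problems and rely on linear structure that our factors lack.

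## 3 Problem Formulation

### 3.1 Pairwise Factor Graph Priors

Let $G=(V,\mathcal U)$ be a graph on $d$ variables. The objective is
$$f(\mathbf x)\triangleq\sum_{\mathcal I\in\mathcal U}\sigma_{\mathcal I}\,g_{\mathcal I}(\mathbf x^{\mathcal I}),$$
where $\sigma_{\mathcal I}\ge0$ and the $g_{\mathcal I}$ are independent centered GPs with kernel $\exp(-\|\mathbf z-\mathbf z'\|^2/(2\ell^2))$. This is the model of Hoang et al. (2018) with factors of size two. We use two versions.

- In the *discrete model*, $\mathcal D=\prod_v\{1,\dots,Q_v\}$ and $\ell=1/d$. Each factor is a table of almost independent normal entries. We write $Q\triangleq\max_vQ_v$.
- In the *continuous model* $\mathcal M(G,\ell)$, $\mathcal D=[0,1]^d$ and every $\sigma_{\mathcal I}=1$.

Both are statistically easy. With exact maximization, GP-UCB (Srinivas et al. 2010) has regret at most $\sqrt n$ times a polynomial in $d$, $\log n$, the prior variance, and $Q$ or $1/\ell$.

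### 3.2 Planted Assignments

**Definition 1.** *In the problem $\mathrm{PA}(G,q)$, labels $\mathbf a^\circ\in\{1,\dots,q\}^V$ are drawn uniformly. Each edge $\{u,v\}$ receives a $q\times q$ table of signs $A_{uv}$ with $A_{uv}(a^\circ_u,a^\circ_v)=+1$. All other signs are independent and uniform. An algorithm solves the problem if, given the signs, it outputs a list that contains $\mathbf a^\circ$ with probability at least $0.85$.*

On a complete graph this is a partite form of the planted clique problem.

### 3.3 Planting a Peak in the Prior

Let $\mathcal D$ be finite and let $B\triangleq\sum_{\mathcal I}\sigma_{\mathcal I}^2$. The *planted law* $\Pr^\circ$ draws $\mathbf x^\circ$ uniformly and then tilts the prior by $\exp(f(\mathbf x^\circ)-B/2)$. For any point $\hat{\mathbf x}$ computed from the factors and independent randomness,
$$\Pr{}^\circ(\hat{\mathbf x}=\mathbf x^\circ)=\mathbb E\exp\big(f(\hat{\mathbf x})-B/2-\log|\mathcal D|\big),\tag{1}$$
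where the expectation is under the prior.

If $\log|\mathcal D|=B/2$, the exponent is $f(\hat{\mathbf x})-B$, and $B$ is the union bound on $\mathbb E\max f$. When that bound is nearly attained, small regret under the prior forces a substantial chance of recovering $\mathbf x^\circ$. Comparing planted and unplanted laws in this way is a known technique (Juels and Peinado 2000; Achlioptas and Coja-Oghlan 2008). Our task is to find priors for which the bound is nearly attained and the planted law can be simulated from Definition 1.

## 4 Hardness of No-Regret Optimization

We treat discrete domains first and continuous domains second.

**Discrete Input Space.** Here the graph may be chosen almost freely.

**Theorem 1.** *Let Assumption 1 hold and fix $\Delta$. For large even $d$, let $G_d$ be a graph on $d$ vertices, constructible in time $\mathrm{poly}(d)$, with maximum degree at most $\Delta$ and treewidth at least $d^{0.99}$. There are efficiently computable parameters for the discrete model on $G_d$, with $Q\le\exp(d^{1/2+o(1)})$ and $B\le d$, such that every algorithm running in time $\exp(d^{0.55})$ satisfies*
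$$\liminf_{d\to\infty}\Pr\Big(\min_{t\le n}r_t\le1\Big)=0 .$$
*This remains true if the algorithm is handed all the factor tables.*

Appendix B gives the proof. The time limit exceeds every polynomial in $d$ and $Q$. So every polynomial-time algorithm has $R_n\ge n$ with probability tending to one along infinitely many $d$. The proof also covers random 3-regular graphs, which are expanders with high probability (Bollobás 1988) and so have linear treewidth. One simply draws a fresh graph in each trial of the reduction.

**Remark.** DEC-HBO with polynomially many max-sum iterations runs in time $\mathrm{poly}(d,Q,n)$, so Theorem 1 applies to it at every polynomial horizon. This does not contradict Hoang et al. (2018), whose analysis assumes exact maximization. It shows that no change of acquisition function or solver can give a polynomial regret bound at that cost.

**Continuous Input Space.** Here all factors have the same kernel, and the loss is a constant fraction of the optimum. The reduction itself needs no assumption and works on every regular graph of the stated degree.

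**Theorem 2.** *For every $\eta>0$ and every sufficiently large $w$, there are $\varepsilon>0$ and $q_0$ with the following property. Let $q\ge q_0$, $\Delta\triangleq\lceil2w\log q\rceil$ and $\ell\triangleq e^{-\Delta/w}$, and let $G$ be a $\Delta$-regular graph on $d$ vertices. Suppose an algorithm for $\mathcal M(G,\ell)$ has $\mathbb ER_n\le\varepsilon n\,\mathbb E\max f$. Then $\mathrm{PA}(G,q)$ can be solved with at most*
$$\exp\big(\eta\,d\log^2q/\Delta\big)$$
*runs of that algorithm, each simulated with polynomial overhead.*

Appendix C gives the proof. Taking $G$ complete leads to the next result.

**Theorem 3.** *Under Assumption 1, there are constants $w,c,\varepsilon>0$ such that*
$$\mathbb ER_n>\varepsilon n\,\mathbb E\max f\quad\text{for infinitely many }d$$
*in each of the following cases:*

*(a) the model is $\mathcal M(K_d,\ell)$ with $\ell=e^{-(d-1)/w}$, and the algorithm runs in time $\ell^{-cd}$;*

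*(b) the model belongs to an explicit family with degree $O(\log^{2/3}d)$ and $\ell=d^{-o(1)}$, and the algorithm runs in time $\mathrm{poly}(d)$.*

Appendix D gives the proof. In case (a), pairwise structure reduces the number of evaluations to $\mathrm{poly}(1/\ell)$. The computation nevertheless stays within a constant power of a full grid search.

**Remark.** Theorem 2 also allows $q$, $\Delta$ and $\ell$ to stay fixed while $d\to\infty$. Suppose that, for some $\eta>0$ and parameters as in that theorem, $\mathrm{PA}(G,q)$ on random regular graphs needs time $\exp(2\eta d\log^2q/\Delta)$. Then a constant-fraction loss persists for time $e^{\Omega(d)}$ at constant degree and constant lengthscale. This is a separate assumption, which we do not derive from Assumption 1.

## 5 Conclusion

Small factors make high-dimensional BO cheap in evaluations. Under the planted clique hypothesis they do not make it cheap in computation, even on average over a correct prior and even at degree three. An efficient no-regret method needs more structure than sparsity, such as small treewidth.

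Theorem 1 uses unequal variances and large grids, and its gap is small relative to the optimum. Theorem 3 has a constant relative gap, but its degree grows and its constant is tiny. We leave open whether Assumption 1 yields a constant relative gap at constant degree, and whether hardness extends to planar graphs.

## A Auxiliary Results

We use the Sudakov–Fernique and Borell–TIS inequalities (Adler and Taylor 2007), and two facts about the $\chi^2$ divergence. By Cauchy–Schwarz, for any event $\mathcal E$,
$$P(\mathcal E)\ge\frac{P'(\mathcal E)^2}{1+\chi^2(P'\|P)}.\tag{2}$$
For a symmetric matrix $\mathbf E$ with $\|\mathbf E\|_F\le1/2$, a Gaussian integral gives
$$1+\chi^2\big(\mathcal N(\mathbf b,\mathbf I+\mathbf E)\,\|\,\mathcal N(\mathbf 0,\mathbf I)\big)=\frac{\exp(\mathbf b^\top(\mathbf I-\mathbf E)^{-1}\mathbf b)}{\det(\mathbf I-\mathbf E^2)^{1/2}}\le e^{\|\mathbf E\|_F^2+2\|\mathbf b\|^2}.\tag{3}$$

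**Lemma 1.** *Let $q\triangleq\lfloor N/\lceil N^\delta\rceil\rfloor$ and $3\log_2N\le k\le\log^2N$. If $\mathrm{PA}(K_k,q)$ is solvable in time $\mathcal T$, then for large $N$ the task in Assumption 1 is solvable in time $3^k\,\mathcal T\,\mathrm{poly}(N)$.*

*Proof.* Draw $k$ disjoint random ordered sets of $q$ vertices, and read the adjacencies between them as signs. Run the solver, and accept if some assignment in its list is a $k$-clique. Repeat $3^{k+1}$ times. The graph $G(N,1/2)$ has a $k$-clique with probability at most $N^k2^{-\binom k2}=o(1)$, so it is almost never accepted.

Now suppose a clique is planted. Given that each earlier set contains exactly one clique vertex, the next set does so with hypergeometric probability $e^{-1}+o(1)\ge1/3$. Hence, with probability at least $1-e^{-3}$, some repetition has exactly one clique vertex in every set. The sets are drawn independently of the edges, so the first such repetition has the law $\mathrm{PA}(K_k,q)$. We accept with probability at least $0.85(1-e^{-3})>2/3$. ∎

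A *trial* is a randomized procedure that flips each sign of $A$ independently with probability $1/4$, obtaining $A'$, and then guesses $\mathbf a^\circ$ from $A'$ alone.

**Lemma 2.** *If a trial succeeds with probability at least $p$ for every fixed $\mathbf a^\circ$, then $\lceil30/p^2\rceil$ independent trials on the same instance solve $\mathrm{PA}(G,q)$.*

*Proof.* Fix $\mathbf a^\circ$. Let $U$ and $U'$ be the unplanted signs before and after flipping. They are uniform, with correlation $1/2$ in each coordinate. For such a pair, reverse hypercontractivity (Borell 1982; Mossel et al. 2006) states that
$$\mathbb E[F(U)\psi(U')]\ge(\mathbb E\sqrt F)^2(\mathbb E\sqrt\psi)^2\qquad\text{for all }F,\psi\ge0.$$
Let $\psi(U')\in[0,1]$ be the conditional success probability, so that $\mathbb E\sqrt\psi\ge p$. Let $F$ be the indicator of the event $\mathbb E[\psi(U')\mid U]\le p^2/10$. Then $(p^2/10)\,\mathbb EF\ge(\mathbb EF)^2p^2$, so $\mathbb EF\le0.1$. Outside this event, all trials fail with probability at most $e^{-3}<0.05$. ∎

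The next lemma adapts the sign-to-Gaussian conversions of Ma and Wu (2015) and Brennan, Bresler, and Huleihel (2018).

**Lemma 3.** *For $0<\mu\le1/3$, there is an efficient random map that sends an unplanted sign of $A'$ to $\mathcal N(0,1)$ and a planted sign of $A'$ to a law $\phi^+$ with*
$$\chi^2\big(\mathcal N(\mu,1)\,\|\,\phi^+\big)\le3e^{-1/(72\mu^2)}.$$

*Proof.* Let $\phi$ be the standard normal density, and put
$$J\triangleq\{z:|z-\mu/2|\le1/(3\mu)\},\qquad\theta(z)\triangleq2(e^{\mu z-\mu^2/2}-1)\mathbf 1_J(z).$$
Then $|\theta|\le2(e^{1/3}-1)<1$. Also $\int\theta\phi=0$, because $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ give $J$ equal mass. Map a sign $s$ to a sample from $(1+s\theta)\phi$.

A uniform sign gives $\phi$. A planted sign has mean $1/2$ and gives $\phi^+=(1+\theta/2)\phi$. This equals the $\mathcal N(\mu,1)$ density on $J$ and equals $\phi$ elsewhere. So the divergence is at most
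$$e^{\mu^2}\Pr(\mathcal N(2\mu,1)\notin J)\le e^{1/9}\Pr\big(|\mathcal N(0,1)|>1/(6\mu)\big)\le3e^{-1/(72\mu^2)}.\qquad∎$$

Now consider a discrete model whose table entries are exactly independent standard normals. The *residuals* of a point $\mathbf x$ are $\zeta_{\mathcal I}\triangleq g_{\mathcal I}(\mathbf x^{\mathcal I})-\sigma_{\mathcal I}$. Under the planted law, the residuals of $\mathbf x^\circ$ and all entries not used by $\mathbf x^\circ$ are independent standard normals. For $S\subseteq V$, define
$$W_{\mathbf x}(S)\triangleq\sum_{\mathcal I\subseteq S}\Big(\frac{\sigma_{\mathcal I}^2}2+\sigma_{\mathcal I}\zeta_{\mathcal I}\Big)-\sum_{v\in S}\log Q_v .$$
Then $W_{\mathbf x}(V)=f(\mathbf x)-B/2-\log|\mathcal D|$ is the exponent in (1). The following is a truncated second moment bound.

**Lemma 4.** *(i) Condition on the entries used by $\mathbf x$, under the prior or under the planted law with $\mathbf x^\circ=\mathbf x$. The expected sum of $e^{W_{\mathbf x'}(V)}$, over the points $\mathbf x'$ that agree with $\mathbf x$ exactly on $S$, is at most $e^{W_{\mathbf x}(S)}$.*

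*(ii) Let "good" be a property of the residuals that has probability $\pi>0$ for independent standard normals and implies $\sum_{S\ne\emptyset}e^{W_{\mathbf x}(S)}\le Y$. Under the prior, a good point exists with probability at least $\pi/(\pi+Y)$.*

*Proof.* (i) If $\mathcal I\not\subseteq S$, then $\mathbf x'$ uses an unconditioned entry $g$ of that table, and $\mathbb Ee^{\sigma_{\mathcal I}g-\sigma_{\mathcal I}^2/2}=1$. There are at most $\prod_{v\notin S}Q_v$ such points.

(ii) Let $X$ be the sum of $e^{W_{\mathbf x}(V)}$ over good points. A change of measure gives $\mathbb EX=\pi$. Points that agree nowhere use independent entries, so such pairs contribute at most $\pi^2$ to $\mathbb EX^2$. By (i), the remaining pairs contribute at most $\pi Y$. Finally, $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

## B Proof of Theorem 1

Distinct entries of a table have correlation at most $e^{-d^2/2}$. By (3), when $Q\le\exp(d^{1/2+o(1)})$, the prior is within $o(1)$ in total variation of the prior with independent entries. We work with the latter. Put
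$$k\triangleq\lfloor d^{1/3}\rfloor,\quad h\triangleq k^{5/6},\quad\lambda\triangleq\log h,\quad\mu\triangleq1/\lambda,\quad H\triangleq(k-1)\mu^2/4 .$$
Thus $k=h^{1.2}$, $d=\Theta(h^{3.6})$ and $H=h^{1.2-o(1)}$. All inequalities are for large $d$. *Negligible* means $h^{-\omega(1)}$.

**Lemma 5.** *In polynomial time one can find disjoint rooted trees $T_1,\dots,T_k$ in $G_d$, each of depth at most $h^{0.1}$ and size at most $h^{1.3}$, with an edge of $G_d$ between every two of them.*

*Proof.* Plotkin, Rao, and Smith (1994) give a polynomial-time algorithm that takes a graph on $d'$ vertices and integers $l,k$. It returns either a $K_k$ minor whose branch sets have radius $O(l\log d')$, or a set of $O(d'/l+lk^2\log d')$ vertices whose removal leaves components of size at most $2d'/3$.

Apply it recursively with $l=\lceil d^{0.02}\rceil$. If it never returned a minor, the nested separators would give treewidth $O(d^{0.98}\log d)$, a contradiction. So it returns a minor of radius $O(d^{0.02}\log d)\le h^{0.1}$. Choose one edge between every two branch sets. In each branch set, take a breadth-first tree from the center and keep only the paths to the ends of its $k-1$ chosen edges. ∎

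**The prior.** Call the chosen edges between trees *links*, and give each link amplitude $\mu$. Edges that are neither links nor tree edges get amplitude zero. Variables outside the trees get a single value, and we drop them from $V$.

For a node $c$, let $s_c$ be the size of its subtree and write $L_c\triangleq\log Q_c$. If $c$ is not a root, define its grid size and the amplitude $\sigma_c>0$ of the edge to its parent by
$$Q_c\triangleq\big\lceil\exp(3h+\lambda^2\sqrt h\,s_c)\big\rceil,\qquad\sigma_c^2/2=L_c+2\lambda\sigma_c .$$
The root of $T_u$ gets $\lceil\exp(H+2\lambda\sum_c\sigma_c)\rceil$ values, where the sum is over the other nodes of $T_u$.

For non-roots, $\sqrt h\le\sigma_c\le2\sqrt{L_c}$. Fix any node $c$ and sum over its proper descendants $c'$. The depth bound gives $\sum s_{c'}\le h^{0.1}s_c$, so $\sum L_{c'}\le4hs_c$. With Cauchy–Schwarz, this yields
$$\sum_{c'}\sigma_{c'}^2\le16hs_c,\qquad\sum_{c'}\sigma_{c'}\le4\sqrt h\,s_c .\tag{4}$$
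Hence $\log Q\le h^{1.8+o(1)}\le d^{1/2+o(1)}$ and $h\le B\le16h^{3.5}+k^2\le d$, as the theorem requires.

**Lemma 6.** *For independent standard normal residuals, the following hold except with negligible probability:*
$$\sum_{S\ne\emptyset}e^{W(S)}\le2e^{W(V)}+e^{-h^{0.4}},\tag{5}$$
$$\sum_{\emptyset\ne S\subseteq T_u}e^{W(S)}\le4e^{-3h}\quad\text{for every }u.\tag{6}$$

*Proof.* We first treat unions of whole trees. For $U\subseteq\{1,\dots,k\}$ with $|U|=j$, let $V_U\triangleq\bigcup_{u\in U}T_u$. By construction, $\mathbb EW(T_u)=-H$ up to a rounding error of at most $e^{-H}$. So
$$\mathbb EW(V_U)=-jH+\binom j2\frac{\mu^2}2+o(1)=-\frac{Hj(k-j)}{k-1}+o(1).\tag{7}$$
By (4), the Gaussian variables $W(V_U)$ and $W(V_U)-W(V)$ have variances at most $17jh^{2.3}$ and $17(k-j)h^{2.3}$, respectively. Consider the inequalities
$$W(V_U)\le\begin{cases}-jH/4,&j\le k/2,\\ W(V)-(k-j)H/4,&j>k/2.\end{cases}\tag{8}$$
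They are trivial for $j\in\{0,k\}$. Otherwise let $i=\min(j,k-j)$. A given $U$ violates (8) with probability at most $\exp(-\Omega(iH^2/h^{2.3}))=\exp(-ih^{0.1-o(1)})$, and at most $2k^i$ sets have this value of $i$. So, except with negligible probability, (8) holds for all $U$ and every $|\zeta_{\mathcal I}|\le\lambda$. Assume this from now on.

Each link then contributes at most $2$ in absolute value to $W$. A non-root $c$, together with its parent edge, contributes
$$\sigma_c^2/2+\sigma_c\zeta-L_c=\sigma_c(2\lambda+\zeta)\in[\lambda\sigma_c,\,3\lambda\sigma_c].$$

For arbitrary $S$, let $\bar S$ be the union of the trees whose roots lie in $S$. We pass from $S$ to $\bar S$ in two stages.

First, delete each connected component $C$ of a set $S\cap T_u$ that does not contain the root. Let $c$ be the top node of $C$. By (4), this raises $W$ by at least
$$L_c-12\lambda\sqrt h\,s_c-2\Delta s_c\ge3h+\sqrt h\,|C| .$$
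Second, add the missing nodes of $\bar S$ from the top down. Each addition raises $W$ by at least $\lambda\sqrt h-2\Delta\ge\sqrt h$. Therefore
$$W(S)\le W(\bar S)-\sqrt h\,|S\triangle\bar S| ,\tag{9}$$
and a further $3h$ can be subtracted if $S$ is nonempty and contains no root.

Summing (9) over all $S$ and using (8) gives
$$\sum_Se^{W(S)}\le(1+e^{-\sqrt h})^d\,(1+e^{-H/4})^k\,(1+e^{W(V)}).$$
The product of the first two factors is at most $1+e^{-h^{0.4}}$. Removing the term $S=\emptyset$ proves (5). Restricting (9) to nonempty subsets of $T_u$ gives the bound $2(e^{-H/4}+e^{-3h})$, which proves (6). ∎

**The embedding.** Given the flipped signs $A'$ of $\mathrm{PA}(K_k,q)$ with $q\le e^h$, build factor tables as follows.

1. For each $u$, draw the tables inside $T_u$ from the planted law of that tree, and discard the planted point. Then draw $q$ independent configurations $\mathbf z_u(1),\dots,\mathbf z_u(q)$ of $T_u$ from the posterior of the planted point. This posterior is proportional to $e^{W_{\mathbf z}(T_u)}$, so sum-product on the tree samples it in time $\mathrm{poly}(d,Q)$.
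2. Say that label $a$ *owns* the value $y$ of a node $c\in T_u$ if $a$ is the least label for which $\mathbf z_u(a)$ takes the value $y$ at $c$. Consider an entry $(y,y')$ of the link between $T_u$ and $T_v$. If $y$ and $y'$ are owned by $a$ and $b$, generate the entry from $A'_{uv}(a,b)$ by Lemma 3. Otherwise draw it from $\mathcal N(0,1)$.

Set $\mathbf x^\circ\triangleq(\mathbf z_u(a_u^\circ))_u$. A *collision* occurs if, for some $u$ and some $a\ne a^\circ_u$, the configurations $\mathbf z_u(a)$ and $\mathbf z_u(a^\circ_u)$ agree at some node.

**Lemma 7.** *For every fixed $\mathbf a^\circ$, collisions have negligible probability. The joint law of $\mathbf x^\circ$ and the tables is within negligible total variation distance of the planted law.*

*Proof.* Redrawing a parameter from its posterior preserves its joint law with the data. So $\mathbf x^\circ$ and the tree tables have exactly their planted law.

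Fix $u$ and let $Z\triangleq\sum_{\mathbf z}e^{W_{\mathbf z}(T_u)}$. This is the density of the tables of $T_u$ with respect to the prior, so $\Pr(Z<e^{-h/2})\le e^{-h/2}$. Let $Z'$ be the part of this sum over configurations that agree with $\mathbf z_u(a_u^\circ)$ somewhere. When (6) holds, Lemma 4(i) applied to $T_u$ bounds the conditional mean of $Z'$ by $4e^{-3h}$. By Markov's inequality, $Z'/Z\le e^{-2h}$ except with negligible probability. In that case the other $q-1$ posterior samples cause a collision with probability at most $qe^{-2h}\le e^{-h}$. A union bound over $u$ proves the first claim.

Now condition on step 1 and suppose there is no collision. Then $a^\circ_u$ owns all the values of $\mathbf z_u(a_u^\circ)$. A label owns at most one value at each node, so distinct link entries use distinct signs and are independent. The entries used by $\mathbf x^\circ$ have law $\phi^+$, and the rest are standard normal. By Lemma 3, replacing $\phi^+$ with $\mathcal N(\mu,1)$ costs at most $k^2\sqrt3\,e^{-\lambda^2/144}$ in total variation, which is negligible. ∎

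*Main Proof.* Call a point good if its residuals satisfy (5) and $-1\le W(V)+\log B\le0$. For standard normal residuals, (7) shows that $W(V)$ is normal with mean $o(1)$ and variance $B$. Since $h\le B\le d$, goodness has probability $\pi=\Omega(B^{-1/2})$, and (5) lets us take $Y=3/B$. By Lemma 4(ii), with prior probability $1-o(1)$,
$$\max_{\mathbf x}W_{\mathbf x}(V)\ge-\log B-1 .$$

Suppose the theorem fails. Then, for some $\alpha>0$ and all large even $d$, an algorithm queries a point with $r_t\le1$ with probability at least $\alpha$. Given the tables, we can simulate it and let $\hat{\mathbf x}$ be its best query. By (1),
$$\Pr{}^\circ(\hat{\mathbf x}=\mathbf x^\circ)\ge\frac{\alpha-o(1)}{e^2B}=\Omega(h^{-3.6}).$$

Define a trial that performs the embedding and computes $\hat{\mathbf x}$. For each $u$, it outputs a label $a$ for which $\mathbf z_u(a)$ equals $\hat{\mathbf x}$ on $T_u$, if there is one. By Lemma 7, this trial succeeds with probability at least $h^{-4}$ for every $\mathbf a^\circ$. By Lemma 2, $O(h^8)$ trials solve $\mathrm{PA}(K_k,q)$.

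Finally, given $N$, take $q$ as in Lemma 1 and let $d$ be the least even integer with $h\ge\log q$. Then $h=\Theta(\log N)$, so $k$ lies in the range of Lemma 1. The resulting planted clique algorithm runs in time
$$3^k\,\mathrm{poly}\big(N,Q,e^{d^{0.55}}\big)=\exp\big(O(\log^{1.98}N)\big),$$
which contradicts Assumption 1. ∎

## C Proof of Theorem 2

Fix $w\ge36$, and put
$$L\triangleq\log(1/\ell)=\Delta/w,\qquad m\triangleq|\mathcal U|=wdL/2,\qquad\mu\triangleq2/\sqrt w .$$
Then $m\mu^2=2dL$, and $2\log q\le L\le3\log q$ for large $q$. In this appendix, $o(1)$ refers to $q\to\infty$ with $w$ fixed, uniformly in $G$.

**Lemma 8.** *In $\mathcal M(G,\ell)$, $\mathbb E\max f\ge(1-o(1))\,m\mu$.*

*Proof.* Restrict each coordinate to $Q\triangleq\lfloor1/(\ell L)\rfloor$ points spaced $\ell L$ apart. Distinct entries of a factor then have correlation at most $e^{-L^2/2}$. By Sudakov–Fernique, it suffices to prove the bound for tables with independent entries.

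Multiply these tables by $\sigma\triangleq\sqrt{4\log Q/\Delta}=(1-o(1))\mu$ and call their sum $\tilde f$. Its variance is $B=m\sigma^2=2d\log Q$. A set $S$ spans at most $|S|\Delta/2$ edges. So, for standard normal residuals, $W(S)$ has mean at most zero and variance at most $B$. The mean of $W(V)$ is exactly zero.

Let $\tau\triangleq2\sqrt{Bd}$. Call a point good if $W(S)\le\tau$ for all $S$ and $W(V)\ge-\tau$. This has probability at least $1-(2^d+1)e^{-2d}\ge1/2$. Since $W_{\mathbf x}(V)=\tilde f(\mathbf x)-B$, Lemma 4(ii) with $Y=2^de^\tau$ gives
$$\Pr(\max\tilde f\ge B-\tau)\ge e^{-2\tau}.$$
Borell–TIS gives $\Pr(\max\tilde f\ge\mathbb E\max\tilde f+s)\le e^{-s^2/(2B)}$ for $s\ge0$. Hence $\mathbb E\max\tilde f\ge B-\tau-2\sqrt{B\tau}$. As $\tau/B=\sqrt{2/\log Q}=o(1)$, dividing by $\sigma$ completes the proof. ∎

Let $\hat{\mathbf x}$ be a uniformly random query of the algorithm. Partition $[0,1]^d$ into $M^d$ equal cubes, where $M\triangleq\lceil L/\ell\rceil$. Let $P_2$ be the law that draws $\mathbf x^\circ$ uniformly from $[0,1]^d$, tilts the prior by $\exp(\mu f(\mathbf x^\circ)-m\mu^2/2)$, and runs the algorithm on $f$. Let $\mathcal E$ be the event that $\hat{\mathbf x}$ and $\mathbf x^\circ$ lie in the same cube.

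**Lemma 9.** *$\log P_2(\mathcal E)\ge-(2\varepsilon+o(1))\,dL$.*

*Proof.* A squared exponential field of unit lengthscale has smooth paths. By Borell–TIS, the supremum of its gradient norm over a unit square has a Gaussian tail. Rescaling and a union bound over $\lceil1/\ell\rceil^2$ squares give $\mathbb E\sup\|\nabla g_{\mathcal I}\|_1=O(\sqrt L/\ell)$. So the largest oscillation $\omega$ of $f$ within a cube satisfies $\mathbb E\omega=O(m/\sqrt L)=o(dL)$.

Let $C(\hat{\mathbf x})$ be the cube containing $\hat{\mathbf x}$. With expectations under the prior, Jensen's inequality gives
$$P_2(\mathcal E)=\mathbb E\int_{C(\hat{\mathbf x})}e^{\mu f(\mathbf x)-dL}\,\mathrm d\mathbf x\ge M^{-d}\exp\big(\mu\,\mathbb Ef(\hat{\mathbf x})-\mu\,\mathbb E\omega-dL\big).$$
The regret hypothesis and Lemma 8 give $\mu\,\mathbb Ef(\hat{\mathbf x})\ge(2-2\varepsilon-o(1))\,dL$. Since $\log M=(1+o(1))L$, the claim follows. ∎

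*Main Proof.* Consider the following trial for $\mathrm{PA}(G,q)$.

1. Draw independent uniform shifts $\xi_v\in[0,1)$, and set $z_v(a)\triangleq(\xi_v+a/q)\bmod1$.
2. For each edge $\{u,v\}$ and all $a,b$, generate $g_{uv}(z_u(a),z_v(b))$ from $A'_{uv}(a,b)$ by Lemma 3.
3. Extend each factor by its prior conditional law given these $q^2$ values, and run the algorithm on their sum. The noisy answers are sampled one at a time by Gaussian conditioning, which takes polynomial time.
4. For each $v$, output the label $a$ for which $z_v(a)$ is nearest to coordinate $v$ of $\hat{\mathbf x}$.

Fix $\mathbf a^\circ$ and put $\mathbf x^\circ\triangleq(z_v(a^\circ_v))_v$, which is uniform on the unit cube. Let $P_0$ be the law of the trial. Since $1/M<1/(2q)$, the trial succeeds on $\mathcal E$.

Let $P_1$ be the same experiment with the $m$ planted entries drawn from $\mathcal N(\mu,1)$. By Lemma 3 and independence,
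$$1+\chi^2(P_1\|P_0)\le\exp(3me^{-w/288}).$$

Next we compare $P_2$ with $P_1$. The point $\mathbf x^\circ$ determines the shifts. The prior covariance of the $q^2$ grid values of a factor is $\mathbf I+\mathbf E$, where $\|\mathbf E\|_F\le q^2e^{-q^2/2}$ because $\ell\le q^{-2}$. Let $\mathbf u$ be the unit vector of the planted entry. The grid values have law $\mathcal N(\mu\mathbf u,\mathbf I)$ under $P_1$ and law $\mathcal N(\mu(\mathbf I+\mathbf E)\mathbf u,\mathbf I+\mathbf E)$ under $P_2$. The tilt depends only on grid values, so everything else has the same conditional law in both experiments. By (3),
$$1+\chi^2(P_2\|P_1)\le\exp(3mq^4e^{-q^2})=e^{o(dL)}.$$

Applying (2) twice and using Lemma 9,
$$\log P_0(\mathcal E)\ge-\Big(8\varepsilon+\tfrac32we^{-w/288}+o(1)\Big)dL .$$
By Lemma 2, the number of trials needed is at most
$$\exp\Big(\big(16\varepsilon+3we^{-w/288}+o(1)\big)\,dL\Big).$$
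Take $w$ large enough that $3w^2e^{-w/288}\le\eta/27$, and set $\varepsilon\triangleq\eta/(432w)$. For large $q$, the exponent is then at most $\eta dL/(9w)\le\eta d\log^2q/\Delta$. ∎

## D Proof of Theorem 3

(a) Apply Theorem 2 with $\eta=c_0/4$ to obtain $w\ge36$ and $\varepsilon$. Suppose an algorithm running in time $\ell^{-cd}$ has $\mathbb ER_n\le\varepsilon n\,\mathbb E\max f$ for all large $d$.

Given $N$, take $q$ as in Lemma 1, and let $\Delta=\lceil2w\log q\rceil$ and $d=\Delta+1$. For large $N$ we have $\sqrt N\le q\le N$, so $3\log_2N\le d=O(w\log N)$. Theorem 2 solves $\mathrm{PA}(K_d,q)$ with at most $\exp(\frac{c_0}2\log^2N)$ runs. Each run takes time $\mathrm{poly}(N)\exp(O(cw\log^2N))$, and the overhead $3^d$ in Lemma 1 is polynomial in $N$. For small enough $c$, the total time is below $\exp(c_0\log^2N)$, which contradicts Assumption 1.

(b) For each $\Delta$, let $G$ consist of $\lceil\exp(\Delta^{3/2})\rceil$ disjoint copies of $K_{\Delta+1}$, and let $\ell=e^{-\Delta/w}$. Then $\log d=(1+o(1))\Delta^{3/2}$, so $\Delta=O(\log^{2/3}d)$ and $\ell=d^{-o(1)}$.

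An algorithm for $\mathcal M(G,\ell)$ yields one for $\mathcal M(K_{\Delta+1},\ell)$: place the given objective in a uniformly random copy and simulate the other copies from the prior. Both the regret and $\max f$ add over copies, so the ratio $\mathbb ER_n/(n\,\mathbb E\max f)$ is unchanged. A running time of $\mathrm{poly}(d)=\exp(O(\Delta^{3/2}))$ is eventually below $\ell^{-c(\Delta+1)}$, so part (a) applies. ∎
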